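# Cascades Characterize the Divergent Controls of Parallel Methods for Quasi-Nonexpansive Mappings and Variable Resolvents in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which weights can be used in parallel methods for a consistent finite system of problems in a Hilbert space. The problems are represented by demiclosed quasi-nonexpansive mappings, or by resolvents of mixed equilibrium problems with arbitrary parameters bounded away from zero. We assume that no weight sequence is summable and that the relaxation parameters stay away from 0 and 1. The parallel method converges weakly for all such systems if and only if the weights avoid a combinatorial configuration, which we call a cascade. The same condition characterizes strong convergence of the viscosity method for all such systems and all viscosity parameters satisfying an elementary necessary condition. For fixed nonexpansive mappings the condition is sufficient, and a lacunary cascade produces divergence. For three or more fixed nonexpansive mappings, the orders that guarantee convergence do not form a Borel set.

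## 1. Introduction

Throughout, $H$ is a real Hilbert space, $E\subset H$ is nonempty, closed and convex, and $P_E$ is the metric projection onto $E$. We write $F(T)$ for the fixed point set of $T$, and $\rightharpoonup$ for weak convergence.

*Definition 1.1.* A mapping $T:E\to H$ is called

(1) *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in E$;

(2) a *$k$-strict pseudocontraction*, $0\le k<1$, if $\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2$;

(3) *$\omega$-inverse-strongly monotone*, $\omega>0$, if $\langle Tx-Ty,x-y\rangle\ge\omega\|Tx-Ty\|^2$, and *firmly nonexpansive* if this holds with $\omega=1$;

(4) *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\|Tx-z\|\le\|x-z\|$ for $x\in E$, $z\in F(T)$;

(5) *demiclosed* if $y_k\rightharpoonup y$ and $y_k-Ty_k\to0$ imply $y\in F(T)$.

Given $\Phi:E\times E\to\mathbb R$, $\varphi:E\to\mathbb R\cup\{+\infty\}$ and $\Psi:E\to H$, the *generalized mixed equilibrium problem* asks for $x\in E$ with
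$$\Phi(x,y)+\langle\Psi x,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in E.\tag{1.1}$$
Its solution set is $\mathrm{GMEP}(\Phi,\varphi,\Psi)$. The case $\Psi=0$ is the mixed equilibrium problem, $\Phi=\varphi=0$ gives the variational inequality $\mathrm{VI}(E,\Psi)$, and $\Phi=\Psi=0$ gives the minimization of $\varphi$.

Consider $m\ge2$ such problems or fixed point problems, indexed by $\Lambda=\{1,\dots,m\}$. Let their solution sets be $C_i$, with $\Theta=\bigcap_iC_i\ne\emptyset$. A parallel method represents the $i$th problem at time $n$ by a mapping $T_{i,n}$ and forms
$$k_n=\sum_{i\in\Lambda}\alpha_n^{(i)}T_{i,n}x_n,\qquad \alpha_n^{(i)}\ge0,\quad\sum_i\alpha_n^{(i)}=1.\tag{1.2}$$
Qin and Kang [1] used three mappings in this way. In 2010, Kumam and Jaiboon [2] used five, coming from a strict pseudocontraction, two variational inequalities and two problems (1.1). They combined (1.2) with the viscosity step of Marino and Xu [3]:
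$$x_{n+1}=\epsilon_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\epsilon_nA\big)k_n,\quad n\ge1.\tag{1.3}$$
Their strong convergence theorem requires every weight $\alpha_n^{(i)}$ to have a limit in $(0,1)$.

The question of which weights may be allowed is much older for the scheme without viscosity,
$$x_{n+1}=\beta_nx_n+(1-\beta_n)k_n,\quad n\ge1.\tag{1.4}$$
Weights equal to 0 or 1 give products of averaged mappings in a prescribed order. In 1965, Amemiya and Ando [4] proved that products of finitely many orthogonal projections converge weakly in every order. Bruck [5] and Dye and Reich [6] obtained partial nonlinear extensions, including the case of three metric projections.

In finite dimension, Aharoni and Censor [7] showed for projections that it suffices that no weight sequence be summable. In infinite dimension, the usual theorems require every mapping to return within a bounded time; see Bauschke and Borwein [8] and, for viscosity methods, Hirstoaga [9]. Tseng [10] considered slowly growing return times. The counterexamples of Hundal [11], Paszkiewicz [12], and Kopecká and Müller [13] concern norm convergence. Very recently, viscosity methods have been studied with vanishing resolvent parameters [14] and with variable weights in $W$-mappings [15].

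We give a condition on the weights that is both necessary and sufficient. An *interval* will mean a finite interval of positive integers. Put
$$\mu_i(J)=\sum_{n\in J}\alpha_n^{(i)},\qquad M_i(n)=1+\mu_i([1,n)),\qquad\epsilon(J)=\sum_{n\in J}\epsilon_n .$$
A *control* is a sequence of weights as in (1.2) with $\sum_n\alpha_n^{(i)}=\infty$ for every $i$.

*Definition 1.2.* A *pattern* is a pair of sequences $(i_k)_{k\ge0}$, $(j_k)_{k\ge1}$ in $\Lambda$ such that every value of $(j_k)$ is taken infinitely often by $(i_k)$. A control has a *cascade* if there is a pattern such that, for all positive integers $K,L$, there are consecutive intervals $J_0,\dots,J_K$ with
$$\mu_{i_k}(J_k)\ge L\quad(0\le k\le K),\qquad\mu_{j_k}(J_{k-1}\cup J_k)\le\frac1L\quad(1\le k\le K).\tag{1.5}$$
The cascade is *lacunary* if the first inequality can be strengthened to $\mu_{i_k}(J_k)\ge L\,M_{i_k}(\min J_k)$.

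Thus a cascade is a chain of overlapping periods, each of which neglects a mapping that is heavily used later in the chain. An example is any order containing the words $(1^L3^L2^L3^L)^K$ for all $K,L$.

In this paper we prove that, with $\beta_n$ bounded away from 0 and 1, cascades are the only obstruction to the convergence of (1.4). They are also the only obstruction to the convergence of (1.3) for all slow sequences $\{\epsilon_n\}$, slowness being a necessary condition defined below. The criterion is exact for resolvents with arbitrary parameters bounded away from zero, and for demiclosed quasi-nonexpansive mappings, which need not be continuous.

For fixed nonexpansive mappings we prove convergence when there is no cascade, and construct divergent examples when there is a lacunary one. This gives an exact criterion for free switching among finitely many weight vectors. It also shows that, for $m\ge3$, no Borel condition on the weights is necessary and sufficient for such mappings.

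We do not settle the case of fixed nonexpansive mappings and a control whose cascades are all nonlacunary. For a control with a cascade, we construct one bad slow sequence $\{\epsilon_n\}$ and do not classify the others.

## 2. Preliminaries

We fix $b>0$ and $\{\beta_n\}\subset[b,1-b]$. In (1.3), $A$ is bounded, linear and self-adjoint with $\langle Ax,x\rangle\ge\overline\gamma\|x\|^2$, the mapping $f:H\to H$ is a contraction with constant $\kappa$, and $\gamma>0$ satisfies $\sigma:=\overline\gamma-\gamma\kappa>0$. Since $A-\gamma f$ is Lipschitz and strongly monotone, there is a unique $q\in\Theta$ with
$$\langle(A-\gamma f)q,z-q\rangle\ge0,\quad\forall z\in\Theta.\tag{2.1}$$

*Definition 2.1.* Closed convex sets $C_i$ with $\Theta\neq\emptyset$ and mappings $T_{i,n}:H\to H$ form a *regular system* if, for every $i$,

(R1) $\|T_{i,n}x-z\|\le\|x-z\|$ for $x\in H$, $z\in C_i$;

(R2) $n_k\to\infty$, $y_k\rightharpoonup y$ and $y_k-T_{i,n_k}y_k\to0$ imply $y\in C_i$.

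**Lemma 2.2** (see [16]). *Nonexpansive mappings $E\to H$ are demiclosed. If $\|x_n-p\|$ is nonincreasing for each $p\in\Theta$ and all weak cluster points of $\{x_n\}$ lie in $\Theta$, then $\{x_n\}$ converges weakly.*

For (1.1) we make the assumptions of [2]. The function $\varphi$ is proper, convex and lower semicontinuous. The bifunction $\Phi$ vanishes on the diagonal and satisfies $\Phi(x,y)+\Phi(y,x)\le0$. It is weakly upper semicontinuous in $x$, and convex and lower semicontinuous in $y$. Finally, either $E$ is bounded, or for each $x\in H$ and $r>0$ there is $y\in E$ for which the left side of (2.2) is negative for all $z\in E$ outside a bounded set.

**Lemma 2.3** (see [2, 17]). *For $r>0$ and $x\in H$ there is a unique $z=T_r^\Phi x\in E$ with*
$$\Phi(z,y)+\varphi(y)-\varphi(z)+\frac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in E,\tag{2.2}$$
*and the resolvent $T_r^\Phi$ is firmly nonexpansive.*

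When $E=H$ and $\Phi=0$, the resolvent is the proximal mapping $\operatorname{prox}_{r\varphi}$. When $\Phi=\varphi=0$, it is $P_E$.

**Lemma 2.4.** *Each of the following sequences satisfies (R1) and (R2) for the indicated set $C$, if $C\ne\emptyset$:*

1. *$T_n=T$, demiclosed and quasi-nonexpansive on $H$, with $C=F(T)$;*
2. *$T_n=(kI+(1-k)S)P_E$, where $S:E\to E$ is a $k$-strict pseudocontraction, with $C=F(S)$;*
3. *$T_n=T^\Phi_{r_n}$, where $\inf r_n>0$, with $C=\mathrm{GMEP}(\Phi,\varphi,0)$;*
4. *$T_n=T^\Phi_{r_n}(I-r_n\Psi)P_E$, where $\Psi$ is $\omega$-inverse-strongly monotone, $\inf r_n>0$ and $r_n\le2\omega$, with $C=\mathrm{GMEP}(\Phi,\varphi,\Psi)$.*

*Proof.* Case 1 is immediate. The mappings $kI+(1-k)S$ and $I-r_n\Psi$ are nonexpansive [2, Section 2], which gives (R1) in the other cases.

Let $y_k$ be as in (R2). In cases 2 and 4, $\|T_ny-z\|^2\le\|y-z\|^2-\|y-P_Ey\|^2$ for $z\in C$. Hence $y_k-P_Ey_k\to0$, and we may assume $y_k\in E$. Case 2 now follows from Lemma 2.2.

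In cases 3 and 4, with $\Psi=0$ in the former, put $r=\inf r_n$, $u_k=T_{n_k}y_k$ and $v_k=(y_k-u_k)/r_{n_k}-\Psi y_k$. By (2.2), $u_k=T_r^\Phi(u_k+rv_k)$. Thus
$$\|u_k-T^\Phi_r(I-r\Psi)u_k\|\le r\|v_k+\Psi u_k\|\to0,$$
and Lemma 2.2 applies again. □

**Lemma 2.5** (see [7]). *Let $D_1,\dots,D_N$ be closed convex subsets of a Euclidean space with a common point. Let $(a_n^k)_{k\le N}$ be probability vectors with $\sum_na_n^k=\infty$ for each $k$. Then $x_{n+1}=\beta_nx_n+(1-\beta_n)\sum_ka_n^kP_{D_k}x_n$ converges to a point of $\bigcap_kD_k$.*

This also holds for polyhedra in $H$, since the increments lie in the span of finitely many normals.

*Definition 2.6.* A sequence $\{\epsilon_n\}\subset(0,1)$ with $\sum\epsilon_n=\infty$ is *slow* for a control if
$$\lim_{n\to\infty}\sup\{\epsilon(J):\ J\text{ an interval},\ \min J\ge n,\ \min_i\mu_i(J)\le1\}=0.\tag{2.3}$$

*Remark 2.7.* Condition (2.3) implies $\epsilon_n\to0$, and it holds if $\epsilon_n=o(\min_i\alpha_n^{(i)})$. It is necessary for convergence to $q$ even in $H=\mathbb R$. Indeed, suppose $\min J_\nu\to\infty$ and $\mu_i(J_\nu)\le1$. Take $T_{i,n}=0$, all other mappings equal to $I$, $A=I$ and $\gamma f\equiv1$. Then $q=0$ and
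$$x_{n+1}-x_n=\epsilon_n-\big[(1-\beta_n)\alpha_n^{(i)}+\epsilon_n(1-\alpha_n^{(i)})\big]x_n.$$
If $x_n\to0$, summation over $J_\nu$ gives $\epsilon(J_\nu)\to0$.

*Remark 2.8.* The pattern of a cascade satisfies $i_k\notin\{j_k,j_{k+1}\}$, where we put $j_0=j_1$. After deleting an initial part, we may also assume that $(i_k)$ takes each value in its range $P$ infinitely often. We call a pattern with these two properties *reduced*.

By increasing $L$ and shortening $J_0$, the intervals in (1.5) can be made to start arbitrarily late. Given $N$ and $L'$, for large $L$ each $J_k$ splits into $N$ consecutive intervals $J$ with $\mu_{i_k}(J)\ge L'$. In the lacunary case we can even require $\mu_{i_k}(J)\ge L'M_{i_k}(\min J)$, because a minimal interval with this property multiplies $M_{i_k}$ by at most $2+L'$.

The next two lemmas supply the geometry of the counterexamples. The ideas of a slowly traversed weakly null curve and of moving along a sphere by many projections come from [11–13].

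**Lemma 2.9.** *For every reduced pattern there are vectors $w_0=0$, $w_1\ne0$, $w_2,\dots$ in a separable Hilbert space $V$ such that $\|w_k\|\le1/2$, $w_k\rightharpoonup0$, and the differences $d_k=w_{k+1}-w_k$ satisfy*
$$\langle d_k,w_l\rangle>0\quad\text{for all }k\ge0,\ l\ge1\text{ such that }k<l\text{ or }i_k\ne j_l.\tag{2.4}$$

*Proof.* The functions $G(s)=(2/\pi)^{1/4}e^{-(\cdot-s)^2}$ in $V_0=L^2(\mathbb R)$ satisfy $\langle G(s),G(t)\rangle=e^{-(s-t)^2/2}$. For $r\ge0$ put
$$s_r=\sum_{k=1}^r\frac1k,\qquad p_r=\exp\Big(\sum_{k=1}^r\frac1{k^2}\Big)G(s_r),\qquad\Gamma_r=[p_r,p_{r+1}].$$
Then $\{p_r\}$ is bounded and weakly null. For $t\ge r$ and $h=1/(r+1)$,
$$\frac{\langle p_{r+1},p_t\rangle}{\langle p_r,p_t\rangle}=e^{h^2/2+h(s_t-s_r)}>1 .$$
Say that a vector is *positive* on a set if its inner product with each element is positive. Thus $p_{r+1}-p_r$ is positive on $\Gamma_t$ for all $t\ge r$.

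Let $V=V_0\oplus\ell^2$, and let $e_1,e_2,\dots$ be the basis of $\ell^2$. We construct $1=k_0<k_1<\cdots$ and the vectors by induction on $r$. At the start of stage $r$ we have $w_0,\dots,w_{k_r-1}$ and a provisional $w_{k_r}=p_r$, such that:

(a) for $1\le l<k_r$, the $\ell^2$-component of $w_l$ lies in $\operatorname{span}(e_1,\dots,e_l)$ and has a nonzero $e_l$-coordinate;

(b) (2.4) holds for $k<k_r$ and $l\le k_r$;

(c) each $d_k$ with $k<k_r$ is positive on every $\Gamma_t$ with $t\ge r$.

These properties hold for $r=0$.

Choose $B>0$ greater than $\|p_{r+1}-p_r\|\|w_l\|$ for all $l<k_r$. By (a), for $i\in P$ there is a unique $g_i\in\operatorname{span}(e_l:l<k_r)$ such that, for $1\le l<k_r$,
$$\langle g_i,w_l\rangle=B\ \text{ if }j_l\ne i,\qquad\langle g_i,w_l\rangle=-(|P|-1)B\ \text{ if }j_l=i.$$
Since $j_l\in P$, uniqueness gives $\sum_{i\in P}g_i=0$. Put $v_i=(p_{r+1}-p_r)/|P|+g_i$. This vector is positive on $\Gamma_t$ for $t\ge r$, and at every $w_l$ with $1\le l<k_r$ and $j_l\ne i$.

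Given $N$, choose $k_{r+1}$ so that $[k_r,k_{r+1})$ consists of $N$ consecutive blocks, in each of which $i_k$ takes every value in $P$. Let $n(k)$ be the number of times the value $i_k$ occurs in the block of $k$, and set
$$w_{k+1}=w_k+\frac{v_{i_k}}{N\,n(k)},\qquad k_r\le k<k_{r+1}.$$
Each block adds $(p_{r+1}-p_r)/N$. Hence $w_{k_{r+1}}=p_{r+1}$, and the new points lie within $\sum_i\|v_i\|/N$ of the compact segment $\Gamma_r$. Take $N$ so large that this distance is less than $2^{-r}$, and that all $v_i$ and all $d_k$ with $k<k_r$ are positive at the new points. Then (b) and (c) hold for $r+1$.

Finally, add $\delta e_l$ to $w_l$ for $k_r\le l<k_{r+1}$, where $0<\delta<2^{-r}$ is small enough to preserve the finitely many inequalities in (b). This gives (a) and does not affect (c).

The resulting sequence is bounded and weakly null, and it remains to rescale it. □

**Lemma 2.10.** *Let the pattern and $V,\{w_k\}$ be as in Lemma 2.9, and let $0<\eta<1$. In $H=V\oplus\ell^2$ there are unit vectors $y_0,y_1,\dots$, numbers $\eta_l>0$ with $\sum_{l\ge1}\eta_l\le\eta$, and, for each $i\in\Lambda$, polyhedra $H=D_0^i\supset D_1^i\supset\cdots$ containing $0$, with the following properties.*

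*The steps $l\ge1$ form consecutive finite groups, called excursions. The $\nu$th excursion consists of steps of kinds $0,1,\dots,K_\nu-1,*$, in this order. Put*
$$\Lambda_l=\{j_k,j_{k+1}\},\quad D_l=D_l^{i_k}\quad\text{for kind }k;\qquad\Lambda_l=\emptyset,\quad D_l=\bigcap_iD_l^i\quad\text{for kind }*.$$
*Then:*

(P1) *$y_{l-1},y_l\in D_l^i$ for every $i\notin\Lambda_l$;*

(P2) *$\langle x,y_l-y_{l-1}\rangle\ge-\eta_l$ whenever $x\in D_l$ and $\|x\|\le1$;*

(P3) *in every excursion, the $V$-component $\pi y_l$ takes both values $w_1$ and $0$.*

*Proof.* Let $Q_i$ be the closed convex hull of $0$ and the $w_l$ with $j_l\ne i$. By (2.4), $\langle d_k,\cdot\rangle\ge0$ on $Q_{i_k}$. If $z\in\bigcap_iQ_i$, then $\langle w_k,z\rangle$ is nondecreasing, starts at $0$ and tends to $0$. So $z$ is orthogonal to every $w_k$, and $z=0$.

The functional
$$v\mapsto\inf\Big\{\sum_i\sup_{z\in Q_i}\langle v_i,z\rangle:\ \sum_iv_i=v\Big\}$$
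on $V$ is sublinear and lies between $0$ and $\|v\|$. A linear functional below it is represented by a point of every $Q_i$. By the Hahn–Banach theorem it therefore vanishes. Hence, for all $K$ and $\theta>0$, there is a decomposition
$$w_K=\sum_{i\in\Lambda}v_i,\qquad\langle v_i,z\rangle\le\theta\quad(z\in Q_i).\tag{2.5}$$

We now draw a curve on the unit sphere. It starts at a basis vector $h$ of the summand $\ell^2$. Below, $h'$ always denotes a basis vector of that summand which has not yet been used.

For each excursion choose $K=K_\nu$ greater than all its earlier values. Since $w_K\rightharpoonup0$, we may also require $\langle v_i,w_K\rangle\le\theta$ for every decomposition (2.5) used in an earlier excursion. Put $\rho_k=(1-\|w_k\|^2)^{1/2}$. For $k=0,\dots,K-1$ traverse the two arcs of kind $k$,
$$y(s)=w_k+sd_k+\rho(s)h,\qquad\rho(s)=(1-\|w_k+sd_k\|^2)^{1/2},\quad0\le s\le1,\tag{2.6}$$
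$$y(s)=w_{k+1}+\rho_{k+1}(h\cos s+h'\sin s),\quad0\le s\le\pi/2,\tag{2.7}$$
and then rename $h'$ as $h$. Finish with the arc of kind $*$,
$$y(s)=(w_K+\rho_Kh)\cos s+h'\sin s,\quad0\le s\le\pi/2,\tag{2.8}$$
and again rename $h'$ as $h$.

Subdivide each arc with a small constant parameter mesh $\tau$, and let $y_0,y_1,\dots$ be the division points. Write $y_{l-1}=y(s)$. At a step of kind $k$, intersect the polyhedron with index $i_k$ with $\{x:\langle\dot y(s),x\rangle\ge0\}$, and leave the others unchanged. For the steps of kind $*$, take a decomposition (2.5) and put
$$g_i=v_i-\frac{w_K}m-\frac1{\rho_K}\Big\langle v_i-\frac{w_K}m,w_K\Big\rangle h,\qquad n_i(s)=\frac{\dot y(s)}m-g_i\sin s .$$
Intersect the $i$th polyhedron with $\{x:\langle n_i(s),x\rangle\ge-\theta\}$, for every $i$.

We have $\sum_in_i(s)=\dot y(s)$ and $y_l-y_{l-1}=\tau\dot y(s)+O(\tau^2)$. So (P2) holds with $\eta_l=O(\tau^2)$ for kind $k$, and with $\eta_l=m\theta\tau+O(\tau^2)$ for kind $*$. Choose $\theta$ and the meshes so that these numbers have sum at most $2^{-\nu}\eta$ in the $\nu$th excursion. Property (P3) is clear.

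For (P1), note that on an arc of kind $k$ we have $\pi y\in[w_k,w_{k+1}]\subset Q_i$ for $i\notin\{j_k,j_{k+1}\}$. On an arc of kind $*$ we have $\pi y\in[0,w_{K_\nu}]$. It therefore suffices to show that a half-space assigned to $i$ at $y(s)$ contains every point $y$ of the curve from $y(s)$ onward which either has $\pi y\in Q_i$ or lies on an arc of kind $*$.

*A half-space from (2.6).* Here $i=i_k$, and $\rho'(s)\le0$ because $\langle d_k,w_k\rangle\ge0$. On the rest of this arc and on the next one, $\pi y=w_k+s'd_k$ with $s'\ge s$, and $\langle y,h\rangle\le\rho(s)$. Hence
$$\langle\dot y(s),y\rangle\ge\langle d_k,w_k+sd_k\rangle+\rho'(s)\rho(s)=0.$$
Afterwards $\langle y,h\rangle=0$, so $\langle\dot y(s),y\rangle=\langle d_k,\pi y\rangle\ge0$ by (2.4). On arcs of kind $*$ this uses $k<K_\nu$.

*A half-space from (2.7).* On the same arc, $\langle\dot y(s),y(s')\rangle=\rho_{k+1}^2\sin(s'-s)\ge0$. Afterwards $\langle y,h\rangle=0$ and $\langle y,h'\rangle\ge0$, which gives $\langle\dot y(s),y\rangle\ge0$.

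*A half-space from (2.8).* The vector $g_i$ is orthogonal to this arc, so $\langle n_i(s),y(s')\rangle=\sin(s'-s)/m\ge0$. Afterwards $\langle y,h\rangle=0$ and $\langle y,h'\rangle\ge0$. Since $\pi n_i(s)=-v_i\sin s$, we get $\langle n_i(s),y\rangle\ge-\langle v_i,\pi y\rangle\sin s\ge-\theta$, by (2.5) and the choice of the later values of $K$. □

## 3. Main Results

We first prove the characterization, and then apply it to the system of [2] and to fixed nonexpansive mappings.

**Theorem 3.1.** *Let $m\ge2$, $b>0$ and $\{\beta_n\}\subset[b,1-b]$. For a control, the following statements are equivalent.*

(i) *The control has no cascade.*

(ii) *For every regular system in every real Hilbert space, every sequence generated by (1.4) converges weakly to a point of $\Theta$.*

(iii) *For every such system, all $A,f,\gamma$ as in Section 2 and every slow $\{\epsilon_n\}$, every sequence generated by (1.3) converges strongly to the solution $q$ of (2.1).*

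*If the control has a cascade, then both (ii) and (iii) fail in $\ell^2$ within each of the following classes:*

(a) *$T_{i,n}=\operatorname{prox}_{r_n\varphi_i}$, with $\varphi_i$ convex and continuous and $r_n\ge1$;*

(b) *$T_{i,n}=T_i$, demiclosed and quasi-nonexpansive.*

*If it has a lacunary cascade, they also fail in $\ell^2$ within the class*

(c) *$T_{i,n}=T_i$, firmly nonexpansive.*

*Proof.* We regard (1.4) as the case $\epsilon_n=0$ of (1.3). Fix $p\in\Theta$ and put
$$g_n^i=x_n-T_{i,n}x_n,\qquad\delta_n=\sum_i\alpha_n^{(i)}\langle g_n^i,x_n-p\rangle .$$
By (R1),
$$\langle g_n^i,x_n-z\rangle\ge\tfrac12\|g_n^i\|^2\quad(z\in C_i),\qquad\sum_i\alpha_n^{(i)}\|g_n^i\|^2\le2\delta_n .\tag{3.1}$$
For large $n$ we have $\|(1-\beta_n)I-\epsilon_nA\|\le1-\beta_n-\epsilon_n\overline\gamma$. Since $\|k_n-p\|\le\|x_n-p\|$, it follows that
$$\|x_{n+1}-p-\epsilon_n(\gamma f(p)-Ap)\|\le(1-\sigma\epsilon_n)\|x_n-p\|.\tag{3.2}$$
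Hence $\{x_n\}$ is bounded, and
$$x_{n+1}=x_n-(1-\beta_n)\sum_i\alpha_n^{(i)}g_n^i+O(\epsilon_n).\tag{3.3}$$
Expanding the square and using (3.1), we obtain
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2b^2\delta_n+O(\epsilon_n).\tag{3.4}$$

The proof has six steps. We assume (i) in Steps 1–3, and its negation in Steps 4–6.

**Step 1.** We claim that $z\in\Theta$ whenever there are $s_\nu<s'_\nu$ with $s_\nu\to\infty$ and
$$x_{s_\nu}\rightharpoonup z,\quad x_{s'_\nu}\rightharpoonup z,\quad\min_i\mu_i([s_\nu,s_\nu'))\ge1,\quad\sum_{s_\nu\le n<s'_\nu}(\delta_n+\epsilon_n)\to0 .\tag{3.5}$$

Translate so that $p=0$. The closed convex hull $\Omega$ of $\{x_n\}$ is weakly compact and separable. Its weak topology is therefore given by a metric $\varrho$ with $\varrho(x,y)\le\|x-y\|$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. An *instant* is a sequence of integers $t=(t_\nu)$ with $s_\nu\le t_\nu\le s'_\nu$, taken modulo $\mathcal U$. Instants are linearly ordered, from $s$ to $s'$. For $t\le t'$ define
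$$z(t)=\text{weak-}\lim_{\mathcal U}x_{t_\nu},\qquad\mu_i(t,t')=\lim_{\mathcal U}\mu_i([t_\nu,t'_\nu))\in[0,\infty],$$
and let $\Lambda(t)=\{i:z(t)\notin C_i\}$. We need three facts.

(F1) *If $v\in C_i$ for every $i$ with $\mu_i(t,t')=\infty$, then $\langle z(t')-z(t),v\rangle\ge0$. In particular, $z(t')=z(t)$ if all $\mu_i(t,t')$ are finite.*

Sum (3.3) over $[t_\nu,t'_\nu)$ and take the inner product with $v$. If $v\in C_i$, then (3.1) gives $\alpha_n^{(i)}\langle g_n^i,v\rangle\le\alpha_n^{(i)}\langle g_n^i,x_n\rangle\le\delta_n$. For the other indices,
$$\sum\alpha_n^{(i)}\|g_n^i\|\le\Big(2\mu_i([t_\nu,t'_\nu))\sum\delta_n\Big)^{1/2}\to0\quad\text{along }\mathcal U.$$

(F2) *If $\mu_i(t,t')>0$, then $z(r)\in C_i$ for some instant $r\in[t,t']$.*

Let $r_\nu$ minimize $\|g_n^i\|$ on $[t_\nu,t_\nu')$. By (3.1), this minimum tends to $0$ along $\mathcal U$. Metrizability gives a subsequence to which (R2) applies.

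(F3) *If $t<t'$ and $z(t)\ne z(t')$, there is $r\in(t,t')$ such that $z(r)\notin\{z(t),z(t')\}$, $\Lambda(r)\supset\Lambda(t)$, and $\mu_i(t,r)=0$ for $i\in\Lambda(t)$.*

Choose $0<a<\varrho(z(t),z(t'))$ so that the closed $\varrho$-ball of radius $a$ about $z(t)$ misses $C_i$ for all $i\in\Lambda(t)$. Let $r_\nu$ be the first $n\ge t_\nu$ with $\varrho(x_n,z(t))\ge a$. By (3.1), (3.3) and (3.5), the increments of $x_n$ tend to zero uniformly on $[s_\nu,s'_\nu)$. So $\varrho(z(r),z(t))=a$, and $z(\cdot)$ stays in the ball on $[t,r]$. Now apply (F2).

Call $t<t'$ a *link* if

- $\|z(t)\|<\|z(t')\|$;
- one of $\Lambda(t),\Lambda(t')$ contains the other;
- $\mu_i(t,t')=0$ for $i\in\Lambda(t)\cap\Lambda(t')$.

The pair $(t,r)$ in (F3) is a link, since (F1) gives $\langle z(r)-z(t),z(t)\rangle\ge0$.

We next show that every infinite chain of links $t_1<t_2<\cdots$ can be continued: there is an instant $t^*$ such that $(t_k,t^*)$ is a link for all large $k$. Let $P$ be the set of $i$ with $\mu_i(t_k,t_{k+1})=\infty$ for infinitely many $k$. After discarding finitely many links, no index outside $P$ has infinite mass on any link.

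Suppose that $\Lambda(t_k)\cap P\ne\emptyset$ for all large $k$. Since consecutive sets are nested, we can choose $j_k\in\Lambda(t_k)\cap\Lambda(t_{k+1})\cap P$. Apply (F3) to $(t_k,t_{k+1})$ to obtain $r_k$, and consider the consecutive pieces
$$[t_k,r_k],\ [r_k,t_{k+1}],\ [t_{k+1},r_{k+1}],\ \dots$$
We have $\mu_{j_k}(t_k,r_{k+1})=0$. So on any two adjacent pieces some index of $P$ has mass zero. By (F1), on each piece some index has infinite mass, and each index of $P$ has infinite mass on infinitely many pieces. We can thus label each piece by an index of infinite mass, using every index of $P$ infinitely often. This is a pattern. For given $K,L$, the finitely many inequalities (1.5) hold for a set of $\nu$ belonging to $\mathcal U$. This contradicts (i).

Hence $\Lambda(t_k)\cap P=\emptyset$ for infinitely many $k$. For such $k$ and all $l>k$, (F1) with $v=z(t_k)$ gives
$$\|z(t_l)-z(t_k)\|^2\le\|z(t_l)\|^2-\|z(t_k)\|^2 .$$
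The norms increase and are bounded, so $z(t_k)$ converges strongly to some $z^*$. Put $\Lambda^*=\{i:z^*\notin C_i\}$. There is $k_0$ with $\Lambda^*\subset\Lambda(t_k)$ for $k\ge k_0$. Then $\mu_i(t_{k_0},t_k)=0$ for $i\in\Lambda^*$ and $k\ge k_0$.

Choose decreasing sets $U_k\in\mathcal U$, $k\ge k_0$, with $U_k\subset[k,\infty)$, on which
$$t_{k_0,\nu}\le\dots\le t_{k,\nu},\qquad\varrho(x_{t_{k,\nu}},z(t_k))<\frac1k,\qquad\mu_i([t_{k_0,\nu},t_{k,\nu}))<\frac1k\quad(i\in\Lambda^*).$$
Put $t^*_\nu=t_{k,\nu}$ on $U_k\setminus U_{k+1}$. Then $t^*$ follows every $t_k$, $z(t^*)=z^*$, and $\mu_i(t_{k_0},t^*)=0$ for $i\in\Lambda^*$. So $(t_k,t^*)$ is a link for all $k\ge k_0$.

We finish with the ordering argument of Brézis and Browder [18]. Suppose $z\notin\Theta$. By (F2), $z(\cdot)$ is not constant, so (F3) gives a link from $s$. Every $t$ reachable from $s$ by a nonempty finite chain of links has $\|z(t)\|>\|z\|=\|z(s')\|$. So (F3) gives a link from $t$ as well.

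Let $R(t)$ be the supremum of $\|z(t')\|$ over all $t'$ reachable from $t$. Starting with $\tau_1=s$, choose $\tau_{k+1}$ reachable from $\tau_k$ with $\|z(\tau_{k+1})\|\ge R(\tau_k)-1/k$. The continuation $t^*$ of the resulting infinite chain is reachable from every $\tau_k$. Thus
$$R(t^*)\le R(\tau_k)\le\|z(t^*)\|+1/k\quad\text{for all }k.$$
This is impossible, since there is a link from $t^*$.

**Step 2.** We claim that (ii) holds.

By (3.4), $\|x_n-p\|$ is nonincreasing for every $p\in\Theta$, and $\sum\delta_n<\infty$. Every weak cluster point satisfies (3.5), with $s_\nu,s'_\nu$ chosen far apart in a subsequence converging weakly to it. Step 1 and Lemma 2.2 give (ii).

**Step 3.** We claim that (iii) holds.

Take $p=q$ and $u=\gamma f(q)-Aq$. Fix $\theta>0$ and put $Z=\{n:\langle u,x_{n+1}-q\rangle>\theta\}$. Partition $\mathbb N$ into consecutive intervals $I_\nu$ with $1\le\epsilon(I_\nu)\le2$. We first show that
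$$\epsilon(Z\cap I_\nu)\to0.\tag{3.6}$$

Otherwise, pass to a subsequence on which these numbers are bounded away from zero. Cut $I_\nu$ into consecutive minimal intervals on which every $\mu_i$ is at least $1$, and a remainder. By (2.3), their $\epsilon$-masses tend to zero uniformly. Hence the number of them meeting $Z$ tends to infinity. So $Z\cap I_\nu$ contains a growing number of indices, any two of which are separated by an interval on which every $\mu_i$ is at least $1$.

By (3.4), the sums of $\delta_n+\epsilon_n$ over $I_\nu$ are bounded, and $(\Omega,\varrho)$ is compact. The pigeonhole principle therefore gives two of these indices, $n_\nu<n'_\nu$, with
$$\varrho(x_{n_\nu+1},x_{n'_\nu+1})\to0,\qquad\sum_{n_\nu<n\le n'_\nu}(\delta_n+\epsilon_n)\to0 .$$
Along a subsequence, Step 1 yields $z\in\Theta$ with $\langle u,z-q\rangle\ge\theta$. This contradicts (2.1) and proves (3.6).

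For large $n$, (3.2) gives
$$\|x_{n+1}-q\|^2\le(1-\sigma\epsilon_n)\|x_n-q\|^2+2\epsilon_n\langle u,x_{n+1}-q\rangle .$$
So $a_n=\max\{\|x_n-q\|^2-2\theta/\sigma,\,0\}$ satisfies $a_{n+1}\le(1-\sigma\epsilon_n)a_n+C\epsilon_n\mathbf 1_Z(n)$ for a constant $C$. By (3.6),
$$a_{\min I_{\nu+1}}\le e^{-\sigma}a_{\min I_\nu}+o(1),\qquad\max_{n\in I_\nu}a_n\le a_{\min I_\nu}+o(1).$$
Hence $a_n\to0$. As $\theta$ was arbitrary, $x_n\to q$.

**Step 4.** We claim that, given a cascade, an iteration with changing polyhedra can follow the points $y_l$ of Lemma 2.10.

Take a reduced pattern of the cascade, and choose $\eta$ with $\sqrt{10\eta}+m\eta<\|w_1\|/3$. We will partition time into consecutive intervals $N_0,N_1,\dots$. Start at $x_1=y_0$, and during $N_l$ apply (1.4) with mappings $R_l^i$. We treat two choices together.

*Case I.* Put $R_l^i=P_{D_l^i}$ and $c_l^i=1$.

*Case II, for a lacunary cascade.* Put
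$$c_l^i=\frac{\eta_l}{M_i(\min N_l)},\qquad R_l^i=I-\sum_{k=1}^lc_k^i(I-P_{D_k^i}).$$

In both cases $R_0^i=I$, and $R_l^i$ is a convex combination of projections onto sets containing $D_l^i$. In particular $\|x_n\|\le1$. For $n\in N_l$ and $y\in\{y_{l-1},y_l\}$, convexity and (P1) give
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-b\sum_{i\notin\Lambda_l}\alpha_n^{(i)}c_l^i\operatorname{dist}^2(x_n,D_l^i)+4\sum_{i\in\Lambda_l}\alpha_n^{(i)}.\tag{3.7}$$
Put $\vartheta_l=\sum_{i\in\Lambda_l}\mu_i(N_l)$. We choose the intervals, one excursion at a time, so that
$$\sum_{l\ge1}\vartheta_l\le\eta,\qquad\min_{n\in N_l}\operatorname{dist}(x_n,D_l)\le\eta_l .\tag{3.8}$$

For the $\nu$th excursion, take $J_0,\dots,J_{K_\nu}$ as in Definition 1.2, later than all times used so far. Prolong the preceding interval $N_l$ up to $J_0$. If $L$ is large, Remark 2.8 lets us divide each $J_k$, $k<K_\nu$, among the steps of kind $k$ so that
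$$c_l^{i_k}\mu_{i_k}(N_l)\ge\frac8{b\eta_l^2}.$$
The corresponding $\vartheta_l$ have sum at most $2K_\nu/L$, which we make at most $2^{-\nu}\eta$. Summing (3.7) over $N_l$ gives
$$b\,c_l^{i_k}\mu_{i_k}(N_l)\min_{n\in N_l}\operatorname{dist}^2(x_n,D_l)\le4+4\vartheta_l\le8,$$
as required. At a step of kind $*$ we have $\vartheta_l=0$, and by Lemma 2.5 it suffices to make $N_l$ long enough. This proves (3.8).

At a time $n\in N_l$ with $\operatorname{dist}(x_n,D_l)\le\eta_l$, apply (P2) to $P_{D_l}x_n$. It gives
$$\|x_n-y_l\|^2-\|x_n-y_{l-1}\|^2=-2\langle x_n,y_l-y_{l-1}\rangle\le6\eta_l .$$
Use (3.7) with $y_{l-1}$ before this time, and with $y_l$ from this time on. The numbers $e_l=\|x_{1+\max N_l}-y_l\|^2$ then satisfy $e_0=0$ and $e_l\le e_{l-1}+6\eta_l+4\vartheta_l$. Hence
$$e_l\le10\eta\quad\text{for all }l.\tag{3.9}$$

**Step 5.** We claim that (ii) fails in class (a), and also in class (c) if the cascade is lacunary.

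Put $C_i=\bigcap_lD_l^i$, so that $0\in\Theta$.

In Case I let $\tau_l=2^{-l-1}\eta/(1+|N_l|)$, and define
$$a_0=1,\qquad\overline r_l=\frac2{a_l\tau_l^2},\qquad a_{l+1}=\min\Big\{\frac{a_l}2,\frac{\tau_l^2}{4\overline r_l}\Big\},\qquad\varphi_i=\frac12\sum_{l\ge0}a_l\operatorname{dist}^2(\cdot,D_l^i).$$
The function $\varphi_i$ is convex and continuous, and its set of minimizers is $C_i$. For $\|x\|\le1$ put $v=P_{D_l^i}x$ and $\psi=\frac12\|\cdot-x\|^2+\overline r_l\varphi_i$. Then
$$2\psi(v)\le\|x-v\|^2+\overline r_l\sum_{k>l}a_k,\qquad2\min\psi\ge\frac{\overline r_la_l}{1+\overline r_la_l}\|x-v\|^2 .$$
By strong convexity of $\psi$,
$$\|\operatorname{prox}_{\overline r_l\varphi_i}x-v\|^2\le\frac1{1+\overline r_la_l}+\overline r_l\sum_{k>l}a_k\le\tau_l^2 .$$
Take $r_n=\overline r_l$ for $n\in N_l$, and $T_{i,n}=\operatorname{prox}_{r_n\varphi_i}$.

In Case II take
$$T_{i,n}=T_i=I-\sum_{k\ge1}c_k^i(I-P_{D_k^i}).$$
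This is a convex combination of projections. It is firmly nonexpansive, and $F(T_i)=C_i$. On the unit ball, $\|T_ix-R_l^ix\|\le\sum_{k>l}c_k^i$. Moreover, $c_k^i\mu_i([1,\min N_k))\le\eta_k$.

In both cases it follows that
$$\sum_l\sum_{n\in N_l}\sum_i\alpha_n^{(i)}\|T_{i,n}x_n-R_l^ix_n\|\le m\eta .$$
Let $\{\overline x_n\}$ be generated by (1.4) from $y_0$ with the mappings $T_{i,n}$. They are nonexpansive, so $\|\overline x_n-x_n\|\le m\eta$. By (3.9) and (P3), each of the inequalities
$$\langle\overline x_n,w_1\rangle>\tfrac23\|w_1\|^2,\qquad\langle\overline x_n,w_1\rangle<\tfrac13\|w_1\|^2$$
holds infinitely often. So $\{\overline x_n\}$ does not converge weakly.

**Step 6.** We claim that (iii) fails for the same systems, and that (ii) and (iii) fail in class (b).

By Lemma 2.2, $\overline x_{n_k+1}\rightharpoonup z\notin\Theta$ for some subsequence. We may assume that every $\mu_i$ exceeds $1$ on each interval $(n_k,n_{k+1})$.Take $A=I$, $\gamma=1$, $f\equiv z$ and $x_1=q=P_\Theta z$. Choose $\epsilon_{n_k}\in[b/(2k),b/k]$, and $\epsilon_n\in(0,b2^{-n}]$ for the other $n$. Every such sequence is slow. Let $\{x_n\}$ now be generated by (1.3). By nonexpansiveness,
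$$\|x_{n+1}-\overline x_{n+1}\|^2\le\|x_n-\overline x_n\|^2+2\epsilon_n\langle z-k_n,x_{n+1}-\overline x_{n+1}\rangle .\tag{3.10}$$
If $x_n\to q$, then $k_n\to q$, and the inner product tends to $-\|z-q\|^2$ along $n=n_k$. The other terms are summable, so summing (3.10) gives a contradiction. Thus (iii) fails.

By induction, $\|k_n-q\|\le\|x_n-q\|<\|z-q\|$. Hence $k_n\neq z$, and $x_{n+1}$ is an injective function of $\epsilon_n$. We can therefore choose the $\epsilon_n$ successively so that all $x_n$ are distinct.

For class (b), start from the system of Case I and define
$$T_ix_n=T_{i,n}x_n\quad\text{if }\alpha_n^{(i)}>0\text{ and }x_n\notin C_i;\qquad T_ix=P_{C_i}x\quad\text{at all other points}.\tag{3.11}$$
These mappings generate the same sequence. Since $F(T_{i,n})=C_i$, the mapping $T_i$ is quasi-nonexpansive with $F(T_i)=C_i$. It is also demiclosed. Indeed, every sequence has a subsequence that is constant, or on which $T_i=P_{C_i}$, or that consists of points from the first part of (3.11) with indices tending to infinity. In the last case (R2) applies. So (iii) fails in class (b).

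The same definition can be made with $\overline x_n$ in place of $x_n$. It is unambiguous because, by (3.1) and (3.4), $\|\overline x_n\|$ is nonincreasing and decreases strictly at every index used in (3.11). So (ii) fails in class (b). □

The next result gives a criterion that is easy to check.

**Corollary 3.2.** *Suppose that a control admits $c>0$ such that, for each pair $i\ne j$, one of the inequalities*
$$\alpha_n^{(i)}+\alpha_n^{(j)}\ge c,\qquad\alpha_n^{(i)}\ge c\,\alpha_n^{(j)},\qquad\alpha_n^{(j)}\ge c\,\alpha_n^{(i)}\tag{3.12}$$
*holds for all $n$. Then (ii) and (iii) of Theorem 3.1 hold.*

*Proof.* Write $i\preceq j$ if $\alpha_n^{(i)}\le C\alpha_n^{(j)}$ for some $C$ and all $n$. Suppose there is a cascade. Take a $\preceq$-minimal value $j=j_{k_0}$ of $(j_k)$, and $K>k_0$ with $i_K=j$.

If $j\preceq j_k$, then both $j$ and $j_{k+1}$ have mass $O(1/L)$ on $J_k$. So they are comparable by (3.12), and minimality gives $j\preceq j_{k+1}$. By induction, $\mu_j(J_K)=O(1/L)$, contrary to (1.5). □

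The iterates of (1.3) need not remain in $E$. In the following application we therefore evaluate the mappings at $P_Ex_n$.

**Corollary 3.3.** *Let $S:E\to E$ be a $k$-strict pseudocontraction. For $i=2,\dots,m$, let $(\Phi_i,\varphi_i)$ be as in Lemma 2.3, let $\Psi_i$ be $\omega_i$-inverse-strongly monotone, and let $0<r\le r_{i,n}\le2\omega_i$. Suppose that*
$$\Theta=F(S)\cap\bigcap_{i\ge2}\mathrm{GMEP}(\Phi_i,\varphi_i,\Psi_i)\ne\emptyset,$$
*and use (1.3) with*
$$T_{1,n}=(kI+(1-k)S)P_E,\qquad T_{i,n}=T^{\Phi_i}_{r_{i,n}}(I-r_{i,n}\Psi_i)P_E .$$
*If the control has no cascade and $\{\epsilon_n\}$ is slow, then $x_n\to q$.*

*Proof.* Apply Lemma 2.4 and Theorem 3.1. □

*Remark 3.4.* Take $m=5$, with two of the problems being variational inequalities. Then Corollary 3.3 gives the conclusion of [2, Theorem 3.1] without its condition on differences of step sizes. By Corollary 3.2, one of the five limits of the weights may be zero, provided $\{\epsilon_n\}$ is slow.

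Two zero limits are not allowed in general. Partition $\mathbb N$ into consecutive intervals $J_0,J_1,\dots$. Put $\alpha_n^{(1)}=1/(n+3)$ on the intervals $J_{4k}$ and $\alpha_n^{(2)}=1/(n+3)$ on the intervals $J_{4k+2}$. Elsewhere let these weights equal $4^{-n}$, and let the other three share the remainder equally. If the intervals grow fast enough, this control has a lacunary cascade with
$$(i_k)=(1,3,2,3,\dots),\qquad(j_k)=(2,1,1,2,\dots).$$
The mappings of class (c) are admissible data for [2]. Take $E=H$, $S=T_1$, zero bifunctions, $\varphi=0$, the operators $I-T_i$ for $i\ge2$, and unit step sizes.

For free switching among finitely many weight vectors, we obtain an exact criterion for fixed nonexpansive mappings as well.

**Corollary 3.5.** *Let $W$ be a finite set of weight vectors, and suppose that each set $Z_i=\{a\in W:a^{(i)}=0\}$ differs from $W$. The following are equivalent.*

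1. *Any two of the sets $Z_i$ are disjoint or nested.*
2. *Statement (ii) of Theorem 3.1 holds for every control with values in $W$.*
3. *Statement (ii), restricted to class (c) in $\ell^2$, holds for every such control.*

*The same is true with (iii) in place of (ii).*

*Proof.* Condition 1 implies (3.12), hence 2, and 2 implies 3. If 1 fails, choose $a\in Z_j\setminus Z_i$, $a'\in Z_i\cap Z_j$ and $a''\in Z_i\setminus Z_j$. Use runs of $a,a',a'',a',a,\dots$ with rapidly increasing lengths. Insert all elements of $W$ between longer and longer strings of runs. The resulting control has a lacunary cascade, so 3 fails. □

Finally, we turn to the convex feasibility problem of finding a point of $\bigcap_iF(T_i)$ by using one mapping at a time. We identify a word in $\Lambda^{\mathbb N}$ in which every letter occurs infinitely often with a control whose weights are 0 or 1. The space $\Lambda^{\mathbb N}$ carries the product topology. Any condition built from the weights by countably many sums, limits, suprema and inequalities defines a Borel set. The last theorem shows that no such condition is necessary and sufficient.

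**Theorem 3.6.** *Let $m\ge3$, and consider any class of regular systems that contains all those of class (c) in $\ell^2$. The set of words for which (ii) holds in this class is not Borel. The same is true for (iii).*

*Proof.* The trees on $\mathbb N$ with no infinite branch form a non-Borel subset of the space of trees [19, Section 27]. By Theorem 3.1, it suffices to assign continuously to each tree $\mathcal T$ a word that has a lacunary cascade if $\mathcal T$ has an infinite branch, and has no cascade otherwise.

Call a run of one letter *long* if it starts at position $n$ and has length $n^2$. A *cell* consists of a long run of 3, a run of 1, a long run of 3 and a run of 2. It is *thin* if the runs of 1 and 2 have length one, and *thick* if they are long.

Number the nonempty finite sequences $\xi$ of positive integers injectively by integers $c(\xi)\ge1$. The *block* of $\xi$ consists of $c(\xi|r)$ thin cells followed by one thick cell, successively for each nonempty initial segment $\xi|r$. Let $\xi_1,\xi_2,\dots$ list every nonempty finite sequence infinitely often. For $\nu=1,2,\dots$, write the *separator* $12\cdots m$, followed by the block of $\xi_\nu$ if $\xi_\nu\in\mathcal T$. The resulting word depends continuously on $\mathcal T$.

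Suppose $\mathcal T$ has an infinite branch. The blocks along it realize, arbitrarily late, every initial part of one infinite sequence of cell types, in which thick cells occur infinitely often. Cut each run of 3, starting at position $n$, after $\lfloor n^{3/2}\rfloor$ letters. Take its first part as one piece, and its remainder together with the following run as the next piece. Any two adjacent pieces omit 1 or 2. Label a piece by 1 or 2 if it contains a long run of that letter, and by 3 otherwise. The mass of the label divided by the starting position of the piece tends to infinity. Since $M_i(n)\le n$, this is a lacunary cascade.

Conversely, suppose there is a cascade, and take $L>m$ in (1.5). A separator contained in $J_0\cup\dots\cup J_K$ would lie within two adjacent intervals, which is impossible. So $J_1,\dots,J_{K-1}$ lie in the block of a single $\xi\in\mathcal T$. Hence $i_k\in\{1,2,3\}$ for $k\ge1$, and so $j_k\in\{1,2,3\}$. Each of $J_1,\dots,J_{K-1}$ therefore contains no whole cell and meets at most two cells.

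The sequence $(j_k)$ is not eventually constant, since $i_k\ne j_k$. So some $a\in\{1,2\}$ occurs infinitely often in both $(j_k)$ and $(i_k)$. Fix $1\le k_0<k_1<\cdots$ with $i_{k_r}=a$, such that $j_k=a$ for some $k$ between any two consecutive terms.

Given $R$, take $K>k_R$. Each $J_{k_r}$, $r\le R$, contains more than two letters $a$, so it meets the run of $a$ in a thick cell. These thick cells are distinct, because intervals without $a$ lie between the $J_{k_r}$. Let the one met by $J_{k_0}$ belong to $\xi|r_0$. For $1\le r\le R$, the thin cells belonging to $\xi|(r_0+r)$ then lie in $J_{k_0}\cup\dots\cup J_{k_r}$. Thus
$$c(\xi|(r_0+r))\le2k_r,\qquad1\le r\le R .$$
So $\mathcal T$ contains arbitrarily long strictly increasing chains whose $r$th element lies in the fixed finite set $\{\zeta:c(\zeta)\le2k_r\}$. By König's lemma it contains an infinite chain, and therefore has an infinite branch. □
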